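# A Short Proof of the Oracle Theorems for Joint Selection of Fixed and Random Effects, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bondell, Krishna and Ghosh (2010) select the fixed and random effects of a Gaussian linear mixed model with a single adaptive lasso penalty. They state the oracle property as three theorems, on root-$m$ consistency, sparsity and asymptotic normality. We derive the theory from one first-order estimate of the score, assuming a root-$m$ consistent initial estimator, nonsingular information in the true submodel, and a dominated Hessian. All of these hold in the original setting. The argument uses no third derivatives, convexity assumption, fixed-point theorem or weak convergence of processes. The consistency and normality theorems are obtained in full, for a wider range of tuning parameters. The sparsity theorem is false in the generality in which it was printed. We prove it for the penalized parameters without restriction, and exactly as printed when every zero among the unpenalized Cholesky parameters lies in the row of an absent random effect. For bounded designs in which the random-effects design matrix has full column rank with positive probability, this last condition is also necessary.

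**Keywords:** Adaptive lasso; Exact penalty; Linear mixed model; Modified Cholesky decomposition; Oracle property.

## 1 Introduction

The linear mixed-effects (LME) model of Laird and Ware (1982) describes clustered data by letting regression coefficients vary between subjects. In a network of air quality monitors, for instance, a weather variable may have no effect, the same effect at every site, or an effect that changes from site to site. Deciding among these possibilities means selecting fixed and random effects together.

Suppose that subject $i=1,\dots,m$ supplies a response vector $y_i$ of length $n_i$ and design matrices $X_i$ and $Z_i$ with $p$ and $q$ columns. The model is

$$y_i=X_i\beta+Z_ib_i+\varepsilon_i,\qquad b_i\sim N(0,\sigma^2\Psi),\quad \varepsilon_i\sim N(0,\sigma^2I_{n_i}),\tag{1.1}$$

with $b_i$, $\varepsilon_i$ independent given the design. Bondell, Krishna and Ghosh (2010), henceforth BKG, penalize $\beta$ together with the diagonal of a Cholesky factor of $\Psi$. Their main result is the oracle property: a local maximizer of the penalized likelihood selects the true model, and estimates it as efficiently as if it had been known.

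Several routes to such results are available. BKG follow Fan and Li (2001) and make three Taylor expansions. One gives the rate, another gives sparsity through a block-by-block treatment of third derivatives, and the last gives the limit law. Zou (2006) has a shorter argument by epi-convergence, but it relies on a convex loss, which the LME model does not have. Yoshida and Yoshida (2022) dispense with convexity by using weak convergence of random fields, and treat mixed models without the Cholesky parameterization. For smooth unpenalized problems, Geyer (2012) uses convergence in law in a space of $C^2$ functions, and Kuchibhotla (2018) uses the Banach fixed-point theorem. Ibrahim et al. (2011) study a related penalty, and Müller, Scealy and Welsh (2013) review the area.

The proof given here needs only that the score is nearly linear close to the truth. Read in the coordinates of the true submodel, this estimate shows that the gradient of the criterion points inward on a sphere centered at an explicit Newton step. That gives a local maximizer, its rate and its limit law together. Read in the other coordinates, the same estimate shows that the likelihood is less steep than the penalty, which gives sparsity. No derivative of the likelihood has to be computed, and the full information matrix is never inverted, so its singularity does no harm.

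The individual devices are classical. Centering a ball at the maximizer of an approximating quadratic, so as to avoid a separate proof of consistency, is used by Hjort and Pollard (1993) for convex criteria. The inward-gradient condition goes back at least to Aitchison and Silvey (1958). The comparison of slopes is the exact penalty principle (Clarke, 1983, Proposition 2.4.3), and our control of the Hessian is the standard dominated convergence argument (Newey and McFadden, 1994, Lemma 4.3). Our contribution is to reduce the three theorems to one estimate, and to identify the condition missing from the sparsity theorem.

Sections 2 and 3 set out the model and the penalty, and Section 4 states the theorems. Section 5 shows why the sparsity theorem needs a restriction, and Section 6 is a brief discussion. The whole proof of the theorems is in Appendix A. Appendix B concerns only the counterexamples.

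## 2 The Re-parameterized Model

Following Chen and Dunson (2003), write $\Psi=D\Gamma\Gamma'D$. Here $D=\mathrm{diag}(d_1,\dots,d_q)$, and $\Gamma$ is lower triangular with unit diagonal and free entries $\gamma=(\gamma_{lr}:l>r)$. If $d_l=0$, then row $l$ of $D\Gamma$ vanishes and the $l$th random effect is absent, whatever the entries in row $l$ of $\Gamma$.

The parameter is $\phi=(\beta',d',\gamma')'\in\mathbb R^k$, with $k$ fixed. As in the asymptotic theory of BKG, $\sigma^2>0$ is held at its true value, the signs of the $d_l$ are unrestricted, and the triples $(X_i,Z_i,y_i)$ are independent and identically distributed.

### 2.1 The Likelihood

Put $V_i=\sigma^2(Z_iD\Gamma\Gamma'DZ_i'+I_{n_i})$. Up to a constant, the log-likelihood is $L=\sum_{i=1}^mL_i$, where

$$L_i(\phi)=-\tfrac12\log|V_i|-\tfrac12(y_i-X_i\beta)'V_i^{-1}(y_i-X_i\beta).\tag{2.1}$$

All eigenvalues of $V_i$ are at least $\sigma^2$. Hence $L_i$ is smooth on the whole of $\mathbb R^k$, including the points where $\Psi$ is singular.

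## 3 The Penalized Criterion

Let $\bar\beta$ and $\bar d$ be $\sqrt m$-consistent initial estimators, and let $\lambda_m\ge0$ be a sequence of constants. The criterion of BKG is

$$Q(\phi)=L(\phi)-\lambda_m\sum_{j=1}^k\bar w_j|\phi_j|,\qquad 
\bar w_j=\begin{cases}1/|\bar\phi_j|&\text{if }\phi_j\text{ is an entry of }\beta\text{ or }d,\\0&\text{if }\phi_j\text{ is an entry of }\gamma.\end{cases}\tag{3.1}$$

We use the conventions $1/0=\infty$ and $\infty\cdot0=0$. The weight of a component whose true value is non-zero converges in probability to a finite limit.

## 4 Asymptotic Properties

Arrange the components so that the true value is $\phi_0=(\phi_{10},0)$, where $\phi_{10}$ consists of its $s$ non-zero entries, and split $\phi=(\phi_1,\phi_2)$ in the same way. Let $\mathcal I$ be the Fisher information of one subject at $\phi_{10}$ in the submodel $\phi_2=0$. Norms are Euclidean for vectors and operator norms for matrices. Throughout this section we assume:

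**(A)** $\mathcal I$ is positive definite.

**(B)** $E\sup_{\phi\in\Theta}\|\nabla^2L_1(\phi)\|<\infty$ for some ball $\Theta$ centered at $\phi_0$.

Both follow from the assumptions of BKG (Section A.1). One further condition will be invoked where it is needed:

**(R)** Every $\gamma_{lr}$ that belongs to $\phi_2$ lies in a row $l$ for which the true value of $d_l$ is zero.

The theorems are numbered as in BKG.

**Theorem 1.** *If $\lambda_m=O(\sqrt m)$, then with probability tending to one $Q(\phi_1,0)$ has a local maximizer $\hat\phi_1$, which can be chosen so that $\hat\phi_1-\phi_{10}=O_p(m^{-1/2})$.*

Let $\mathcal N$ index the entries of $\beta$ and $d$ whose true value is zero. Write $\phi^\circ$ for the vector obtained from $\phi$ by setting these entries to zero.

**Theorem 2.** *Suppose that $\lambda_m\to\infty$, and let $\rho_m=O_p(1)$ be positive. With probability tending to one,*

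$$Q(\phi)<Q(\phi^\circ)\quad\text{for all }\phi\ne\phi^\circ\text{ with }\|\phi-\phi_0\|\le\rho_mm^{-1/2}.\tag{4.1}$$

*If (R) holds, then $Q(\phi^\circ)=Q(\phi_1,0)$. In that case, for every $M>0$, with probability tending to one,*

$$Q(\phi_1,0)=\max_{\|\phi_2\|\le Mm^{-1/2}}Q(\phi_1,\phi_2)\tag{4.2}$$

*for all $\phi_1$ with $\|\phi_1-\phi_{10}\|\le Mm^{-1/2}$.*

*Remark 1.* BKG assert (4.2) without (R), although their proof examines only the coordinates in $\mathcal N$. Section 5 shows that (R) cannot be dropped. It does hold in their three simulation designs.

**Theorem 3.** *Suppose that $\lambda_m=O(\sqrt m)$, and put $h=(\bar w_j\,\mathrm{sgn}\,\phi_{j0})_{j\le s}$. Every $\sqrt m$-consistent sequence $\hat\phi_1$ of local maximizers of $Q(\phi_1,0)$ satisfies*

$$\sqrt m\,\mathcal I\Big\{\hat\phi_1-\phi_{10}+\frac{\lambda_m}{m}\mathcal I^{-1}h\Big\}\to_dN(0,\mathcal I).\tag{4.3}$$

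*Remark 2.* BKG require $\lambda_m/\sqrt m\to0$ in Theorems 1 and 3, and the term in $h$ is then negligible. The statements above also cover $\lambda_m$ of exact order $\sqrt m$, where that term is a first-order bias.

**Corollary 1 (Oracle property).** *Suppose that $\lambda_m\to\infty$ and $\lambda_m/\sqrt m\to0$, and let $\hat\phi_1$ be as in Theorem 1. Then $\sqrt m(\hat\phi_1-\phi_{10})\to_dN(0,\mathcal I^{-1})$. With probability tending to one, $(\hat\phi_1,0)$ has the same zeros as $\phi_0$ and is a local maximizer of $Q$ when the entries of $\gamma$ in $\phi_2$ are held at zero. Under (R), it is with probability tending to one a local maximizer of $Q$ on all of $\mathbb R^k$.*

## 5 The Need for Condition (R)

The entries of $\gamma$ carry no penalty, so nothing forces them to zero. The simplest case in which (R) fails is that of two independent random effects, both present. Then $\gamma_{21}$ belongs to $\phi_2$, but it is an ordinary unpenalized parameter. Condition (R) also fails if $\gamma_{lr}=0$, where effect $l$ is present and an earlier effect $r$ is absent.

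**Proposition 1.**

*(a) Suppose that the cluster sizes and designs are bounded, and that $Z_i$ has rank $q$ with positive probability. If (R) fails, then for every $M>0$ and every sequence $\lambda_m$,*

$$\limsup_{m\to\infty}P\{\text{(4.2) holds at }\phi_1=\phi_{10}\}\le\tfrac12 .$$

*(b) For any data and any $\lambda_m>0$, a point at which $Q$ is finite and $d_r=0\ne d_{r+1}$ for some $r$ is not a local maximizer of $Q$ on $\mathbb R^k$.*

For the designs in part (a), Theorem 2 therefore establishes (4.2) in every case in which it is true. Part (b) shows that an unrestricted local maximizer can discard only random effects at the end of the list. That Cholesky-based selection depends on the order of the effects is known; see Müller, Scealy and Welsh (2013).

## 6 Discussion

The oracle theorems for this estimator rest on two facts: the score is nearly linear near the truth, and the adaptive weights make the penalty steeper than the likelihood in the null directions. The Cholesky structure enters the main proof only once, in passing from (4.1) to (4.2).

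The proofs need a component of $\phi_{10}$ to be non-zero only when that component is penalized. Zero entries of $\gamma$ may thus be moved from $\phi_2$ to $\phi_1$, provided that (A) holds for the enlarged vector. They are then estimated rather than set to zero. If the random effects that are present are listed first, this restores (R), and one obtains an unrestricted local maximizer that selects the true fixed and random effects. For any other ordering, Proposition 1(b) shows that no such maximizer of (3.1) exists.

## APPENDIX A

### A.1 Regularity Conditions

Condition (A) is condition (iii) of BKG. Condition (B) is automatic in their model, where the cluster sizes are bounded by their condition (i) and the designs are bounded because $X_i'X_i$ and $Z_i'Z_i$ are correlation matrices. Indeed, for each cluster size, the entries of $\nabla^2L_i$ are polynomials of degree at most two in $y_i$, with coefficients continuous in $(\phi,X_i,Z_i)$. On any ball $\Theta$ they are therefore bounded by a constant multiple of $1+\|y_i\|^2$, which is integrable. Conditions (ii) and (iv) of BKG are then not needed.

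Unbounded designs are allowed as long as (B) holds. By the mean value inequality, (B) follows from an integrable Hessian at $\phi_0$ and dominated third derivatives, both of which the proof of BKG uses.

### A.2 The Score Estimate

Put $W=m^{-1/2}\nabla L(\phi_0)$ and $J=-E\nabla^2L_1(\phi_0)$.

**Lemma 1.** *Under (B), $J$ is the Fisher information at $\phi_0$, and $W\to_dN(0,J)$. Moreover, there are random variables $\epsilon_m\to_p0$ such that*

$$\big\|m^{-1/2}\nabla L(\phi_0+u/\sqrt m)-(W-Ju)\big\|\le\epsilon_m\|u\|\qquad\text{for all }\|u\|\le m^{1/4}.\tag{A.1}$$

*Proof.* Given the design, $y_1$ has a nonsingular Gaussian density $f$ whose mean and covariance are smooth in $\phi$. The identity $\int f=1$ may therefore be differentiated twice under the integral sign. Doing so and averaging over the design, as (B) permits, shows that $\nabla L_1(\phi_0)$ has mean zero and covariance $J$. The central limit theorem gives the limit law of $W$.

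Define

$$\epsilon_m=\Big\|\frac1m\nabla^2L(\phi_0)+J\Big\|+\frac1m\sum_{i=1}^m\ \sup_{\|\phi-\phi_0\|\le m^{-1/4}}\big\|\nabla^2L_i(\phi)-\nabla^2L_i(\phi_0)\big\|.$$

The first term tends to zero by the law of large numbers. The expectation of the second equals that of a single supremum, which tends to zero by continuity, (B) and dominated convergence. Hence $\epsilon_m\to_p0$.

The vector on the left of (A.1) vanishes at $u=0$. Its Jacobian is $m^{-1}\nabla^2L(\phi_0+u/\sqrt m)+J$, which has norm at most $\epsilon_m$ when $\|u\|\le m^{1/4}$. The mean value inequality gives (A.1). $\square$

### A.3 Proof of Theorems 1 and 3

*Proof.* Let $W_1$ be the first $s$ entries of $W$. The corresponding block of $J$ is $\mathcal I$, so $W_1\to_dN(0,\mathcal I)$. For $u\in\mathbb R^s$ put

$$F(u)=Q(\phi_{10}+u/\sqrt m,\,0),\qquad v=\mathcal I^{-1}\big(W_1-\lambda_mh/\sqrt m\big).$$

Since $h=O_p(1)$ and $\lambda_m=O(\sqrt m)$, we have $v=O_p(1)$.

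For large $m$, no penalized entry of $\phi_{10}+u/\sqrt m$ reaches zero while $\|u\|\le m^{1/4}$. On that ball the penalty is affine in $u$, with gradient $\lambda_mh/\sqrt m$, so (A.1) gives

$$\nabla F(u)=\mathcal I(v-u)+r(u),\qquad\|r(u)\|\le\epsilon_m\|u\|.\tag{A.2}$$

Let $\kappa>0$ be the least eigenvalue of $\mathcal I$. With probability tending to one, $\|v\|+1<m^{1/4}$ and $\epsilon_m(\|v\|+1)<\kappa$. On this event, every $u$ with $\|u-v\|=1$ satisfies

$$(v-u)'\nabla F(u)\ge\kappa-\epsilon_m(\|v\|+1)>0.$$

Thus $F$ increases on moving inward from the boundary of the closed unit ball about $v$, and its maximum over that ball is attained at an interior point $\hat u$. (This point is unique, hence measurable, because $\nabla^2F$ is within $\epsilon_m<\kappa$ of $-\mathcal I$ on the ball.) As $\|\hat u\|\le\|v\|+1=O_p(1)$, Theorem 1 holds with $\hat\phi_1=\phi_{10}+\hat u/\sqrt m$.

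Now let $\hat u=O_p(1)$ be any sequence of local maximizers of $F$. With probability tending to one, (A.2) applies at $\hat u$ and its left side is zero. Hence

$$\mathcal I\hat u+\lambda_mh/\sqrt m=W_1+r(\hat u)=W_1+o_p(1)\to_dN(0,\mathcal I),$$

which is (4.3). $\square$

### A.4 Proof of Theorem 2

*Proof.* With probability tending to one, $\rho_m\le m^{1/4}$. Then (A.1) shows that $\|\nabla L\|\le\sqrt m\,G_m$ on the ball $\|\phi-\phi_0\|\le\rho_mm^{-1/2}$, where

$$G_m=\|W\|+(\|J\|+\epsilon_m)\rho_m=O_p(1).$$

If $\phi$ lies in this ball, so does the segment from $\phi$ to $\phi^\circ$. Therefore

$$Q(\phi)-Q(\phi^\circ)\le\sum_{j\in\mathcal N}\Big(\sqrt m\,G_m-\frac{\lambda_m}{|\bar\phi_j|}\Big)|\phi_j|.$$

The $j$th coefficient is negative as soon as $G_m|\sqrt m\,\bar\phi_j|<\lambda_m$. For $j\in\mathcal N$ the left side of this inequality is $O_p(1)$, while $\lambda_m\to\infty$. This proves (4.1).

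Under (R), the vectors $\phi^\circ$ and $(\phi_1,0)$ differ only in entries $\gamma_{lr}$ for which both have $d_l=0$. Such entries affect neither $D\Gamma$ nor the penalty, so $Q(\phi^\circ)=Q(\phi_1,0)$. Taking $\rho_m=2M$ gives (4.2). $\square$

### A.5 Proof of Corollary 1

*Proof.* The limit law is (4.3) with $\lambda_mh/\sqrt m\to_p0$. By consistency, no entry of $\hat\phi_1$ vanishes, with probability tending to one.

Apply Theorem 2 with $\rho_m=\sqrt m\|\hat\phi_1-\phi_{10}\|+1$. With probability tending to one, every $\phi$ close enough to $(\hat\phi_1,0)$ satisfies

$$Q(\phi)\le Q(\phi^\circ)=Q(\phi_1,0)\le Q(\hat\phi_1,0),$$

provided that either (R) holds or the entries of $\gamma$ in $\phi_2$ are zero. $\square$

## APPENDIX B

### B.1 Proof of Proposition 1(a)

*Proof.* Choose $\gamma_{lr}$ in $\phi_2$ such that the true $d_l$ is non-zero. Starting from $\phi_0$, change this entry from $0$ to $t>0$. The penalty is unchanged, and is finite with probability tending to one. The matrix $\Psi$ becomes $\Psi_0+tH_1+t^2H_2$, where

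$$H_1=d_l(e_lc_r'+c_re_l'),\qquad H_2=d_l^2e_le_l'\ne0.$$

Here $e_l$ is the $l$th coordinate vector and $c_r$ is column $r$ of the true $D\Gamma$.

Put $(H,\tau)=(H_1,t)$ if $H_1\neq0$, and $(H,\tau)=(H_2,t^2)$ otherwise. As $t\downarrow0$, the log-likelihood changes by $\tau T+o(\tau)$, where, by differentiating (2.1),

$$T=\frac12\sum_{i=1}^m(\xi_i'C_i\xi_i-\operatorname{tr}C_i),\qquad C_i=\sigma^2V_i^{-1/2}Z_iHZ_i'V_i^{-1/2},\qquad\xi_i=V_i^{-1/2}(y_i-X_i\beta),$$

all evaluated at $\phi_0$. Thus (4.2) at $\phi_{10}$ forces $T\le0$.

Given the design, $\xi_i$ is standard normal. So $T$ is a sum of independent, identically distributed terms with mean zero and variance $\frac12E\operatorname{tr}(C_1^2)$. This variance is finite because the designs are bounded. It is positive because $H\ne0$ and $Z_1$ has rank $q$ with positive probability. By the central limit theorem, $P(T\le0)\to\frac12$. $\square$

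### B.2 Proof of Proposition 1(b)

*Proof.* Let $c_r$ and $c_{r+1}$ be columns $r$ and $r+1$ of $D\Gamma$ at the given point. Since $d_r=0$, both vanish in rows $1,\dots,r$. Replace them by

$$c_r\cos t+c_{r+1}\sin t\qquad\text{and}\qquad c_{r+1}\cos t-c_r\sin t.$$

This rotation preserves $\Psi$, lower triangularity and all zero rows. The only diagonal entry that changes is $d_{r+1}$, which is multiplied by $\cos t-\gamma_{r+1,r}\sin t$. This factor lies in $(0,1)$ for all small $t\ne0$ with $t\gamma_{r+1,r}\ge0$.

The rotated matrix is again of the form $D\Gamma$. To see this, take its diagonal as $D$, divide each non-zero row by its diagonal entry, and keep the old rows of $\Gamma$ where $d_l=0$. The resulting parameters tend to the given point as $t\to0$. They have the same likelihood and a strictly smaller penalty, so the given point is not a local maximizer. $\square$
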